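\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\argmin}{\mathop{\rm arg\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Total Variation plus Haar Wavelets: Optimal Sample Complexity and Convergence Rate for Piecewise Constant Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a square image with $p=4^J$ pixels whose gradient has at most $k$ non-zero entries, where $24\le k\le p/16$. Such an image is sparse both in its gradient and in the Haar basis, and each structure has a standard convex penalty. Let $L=\log(ep/k)$. Under a standard Gaussian design, the worst-case sample size for exact recovery is shown to be of order $kL^2$ for the $\ell_1$ norm of the Haar coefficients, $kL^{3/2}$ for total variation, and $kL$ for a suitably weighted sum of the two. The upper bounds extend to well-conditioned sub-Gaussian designs, and no design or choice of weights improves on $kL$. With Gaussian noise and $n\gtrsim kL$ observations, the sum attains the minimax rate. We also show that optimally tuned total variation denoising has worst-case squared error of order $\sigma V\log^{3/4}(\sigma p/V)$ over images of total variation at most $V$, for $C\sigma\log^{3/4}p\le V\le c\sigma p$. This exceeds the minimax risk by the fourth root of the logarithm. The main step is a pair of deterministic inequalities showing that the combined penalty controls a multi-level sparse group Lasso norm of the Haar coefficients.
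\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider the linear model
\begin{equation}\label{eq:model}
y=X\beta^*+\varepsilon,\qquad X\in\bbR^{n\times p},
\end{equation}
in which $\beta^*$ is an image on the grid $\Lambda=\{0,\ldots,N-1\}^2$, with $N=2^J$ and $p=N^2$. Let $\nabla\beta$ be the vector of differences between horizontally or vertically adjacent pixels. We are interested in the class of \emph{piecewise constant images}
\[
\cF_k=\{\beta\in\bbR^\Lambda:\ \|\nabla\beta\|_0\le k\},
\]
and we write $L=\log(ep/k)$. Recovering such images from few measurements is one of the founding problems of compressed sensing \cite{CRT}.

Two convex penalties are standard. One is the total variation $\TV(\beta)=\|\nabla\beta\|_1$ \cite{ROF}. The other is the $\ell_1$ norm of a wavelet transform. We use the orthonormal Haar transform $W$, under which every member of $\cF_k$ has $O(kL)$ non-zero coefficients. In imaging practice a wavelet penalty and total variation are often added together \cite{LDP}, which gives
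\begin{equation}\label{eq:lasso}
\hat\beta=\argmin_\beta\ \|y-X\beta\|_2^2+\lambda\,\TV(\beta)+\lambda_w\|W\beta\|_1
\end{equation}
or, when $\varepsilon=0$, the linear program
\begin{equation}\label{eq:bp}
\hat\beta=\argmin_\beta\ \lambda\,\TV(\beta)+\lambda_w\|W\beta\|_1\quad\text{subject to}\quad X\beta=y.
\end{equation}
Since wavelet sparsity follows from gradient sparsity, the second term brings no new information about $\beta^*$. We prove that it nevertheless changes the order of the sample complexity. Neither penalty is optimal alone, and their sum is.

\subsection{Simultaneously Structured Models}

Oymak et al.\ \cite{Oymak} proved a general lower bound for programs that combine several norms; see also \cite{KSJ}. In their main examples it matches the cost of the best single norm up to logarithmic factors, and it is often summarized by saying that adding penalties does not help. Cai, Zhang and Zhou \cite{CZZ} showed that the logarithmic factors matter. For a vector with $s$ non-zero entries in $s_g$ out of $d$ groups of size $b$, the sparse group Lasso succeeds with $O(s_g\log(d/s_g)+s\log(es_gb))$ observations, which can be far fewer than either of its two terms requires. The group penalty locates the active groups, so the $\ell_1$ penalty only pays for a search inside them. They proposed looking for similar results in other models, including piecewise constant ones.

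No groups appear in \eqref{eq:bp}. We show, however, that in two dimensions total variation acts as a group penalty on the Haar coefficients. The mechanism of \cite{CZZ} is therefore present in \eqref{eq:bp} as well.

\subsection{Optimality and Related Literature}

For a design with i.i.d.\ standard normal entries and $24\le k\le p/16$, we obtain the following orders for the sample size needed to recover the worst image in $\cF_k$. Each entry is both an upper and a lower bound.
\begin{center}
\begin{tabular}{lccc}
\toprule
Penalty & $\|W\beta\|_1$ & $\TV(\beta)$ & $\TV(\beta)+L^{-1/2}\|W\beta\|_1$\\
\midrule
Sample complexity & $kL^2$ & $kL^{3/2}$ & $kL$\\
\bottomrule
\end{tabular}
\end{center}
The first entry follows from standard $\ell_1$ theory and is included for comparison. To our knowledge the other two are new. The order $kL$ cannot be improved by changing the weights in \eqref{eq:bp} or the design. In the noisy case with $n\gtrsim kL$, \eqref{eq:lasso} attains the minimax rate $\sigma^2kL/n$.

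For total variation with Gaussian measurements, Cai and Xu \cite{CX} proved that $O(k\log^3p)$ observations suffice in two dimensions and $O(k\log p)$ in higher dimensions. One-dimensional signals behave differently \cite{CX,GMS}; see \cite{KKS} for a survey. Needell and Ward \cite{NW} reached $O(kL)$ with a composite design containing shifted copies of its rows, which measures the gradient directly. Our lower bound shows that total variation cannot reach this order with i.i.d.\ Gaussian entries. The order $kL$ is also available from non-convex algorithms that project onto wavelet trees \cite{BCDH}. Our point is that the sum of the two usual penalties already achieves it.

For denoising on the two-dimensional grid, the analysis of H\"utter and Rigollet \cite{HR} bounds the squared error of total variation over $\{\TV(\beta)\le V\}$ by order $\sigma V\log p$. The minimax lower bound of \cite{SWT} has the square root of a logarithm; see also \cite{CG}. We show that the exponent for this estimator is $3/4$ when $C\sigma\log^{3/4}p\le V\le c\sigma p$.

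The exponent $3/4$ comes from the grid matching theorem of Leighton and Shor \cite{LS}. We use its Gaussian version as stated by Ding and Wirth \cite{DW}, who attribute the proof essentially to Talagrand. Our results on total variation alone are applications of that theorem. The optimality of the sum does not use it and rests on Lemmas \ref{lm:group} and \ref{lm:tree}. Their closest relative is the theorem that the wavelet coefficients of a planar function of bounded variation lie in weak $\ell_1$ \cite{CDPX,CDDD}. That theorem describes the sizes of the coefficients, whereas we need information on their positions.

\subsection{Organization of the Paper}

Section \ref{sec:noiseless} treats exact recovery and states the key lemmas. Section \ref{sec:noisy} covers noisy regression and denoising, and Section \ref{sec:disc} lists limitations and open questions. Section \ref{sec:proofs} contains the proofs. Auxiliary and quoted results are in Appendix \ref{sec:tech}.

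%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$\TV+\ell_1$ Minimization in Noiseless Case}\label{sec:noiseless}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Notation and Preliminaries}

We assume throughout that $24\le k\le p/16$. The letters $C,c$ denote positive constants that may change between lines. Unless stated otherwise they depend at most on the constants in Assumption \ref{as:design}, and so do the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$. The vector $g$ is standard Gaussian, and $w(K)=\bbE\sup_{u\in K}\ip{g}{u}$. For a vector $v$, let $t_r(v)$ be the $\ell_1$ norm that remains after deleting the $r$ entries of largest magnitude.

The dyadic squares of \emph{level} $j\ge0$ are the sets $2^jx+\{0,\ldots,2^j-1\}^2$, $x\in\bbZ^2$, and $\cD_j$ is their collection. Each $Q\in\cD_j$ with $j\ge1$ carries three orthonormal Haar functions. Each of them equals $2^{-j}$ on two children of $Q$, equals $-2^{-j}$ on the other two, and vanishes off $Q$. Let $\theta_Q(u)\in\bbR^3$ hold the inner products of $u$ with these functions. Then $W\beta$ consists of the $\theta_Q(\beta)$ with $Q\subseteq\Lambda$, together with the coefficient of the constant image. For $A\subseteq\bbZ^2$, let $\TV_A(u)$ be the sum of $|u(x)-u(x')|$ over adjacent pairs in $A$, so that $\TV=\TV_\Lambda$. Let $\partial A$ be the set of edges of $\bbZ^2$ with exactly one end in $A$.

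Let $j_0$ be the largest integer with $4^{j_0}\le p/k$. Then $j_0\ge2$ and $j_0\asymp L$. The squares of level $j_0$ in $\Lambda$ are called \emph{tiles}. There are at least $k$ and fewer than $4k$ of them. An image in $\cF_k$ has at most $3k$ non-zero Haar coefficients at each level. The coefficients above level $j_0$, including the constant one, are as many as the tiles. Hence
\begin{equation}\label{eq:haarsparse}
\|W\beta\|_0\le 3kj_0+4k\le s:=\lfloor 4kL\rfloor\qquad\text{for all }\beta\in\cF_k.
\end{equation}
We index the three penalties, and the matching approximation errors, by the exponent $\alpha\in\{1,3/2,2\}$ that they will be shown to have:
\begin{align*}
\cP_{3/2}(\beta)&=\TV(\beta), & \cP_2(\beta)&=L^{-1/2}\|W\beta\|_1, & \cP_1&=\cP_{3/2}+\cP_2,\\
E_{3/2}(\beta)&=t_k(\nabla\beta), & E_2(\beta)&=L^{-1/2}t_s(W\beta), & E_1&=E_{3/2}+E_2.
\end{align*}
By \eqref{eq:haarsparse}, every $E_\alpha$ vanishes on $\cF_k$.

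\subsection{Noiseless Case and Sample Complexity}

We use the design condition of \cite{CZZ}. No irrepresentable condition is needed.

\begin{Assumption}[Sub-Gaussian design]\label{as:design}
The rows $X_i$ of $X$ are i.i.d.\ with mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ lie in $[c_{\min},C_{\max}]\subset(0,\infty)$, and $\bbE\exp\ip{a}{\Sigma^{-1/2}X_i}\le\exp(\kappa^2\|a\|_2^2/2)$ for all $a\in\bbR^p$.
\end{Assumption}

\begin{Theorem}[$\TV+\ell_1$ minimization in noiseless case]\label{th:main}
Suppose $X$ satisfies Assumption \ref{as:design} and
\[
n\ge Ck\log(ep/k).
\]
With probability at least $1-2e^{-cn}$, the following holds for all $\beta^*\in\bbR^\Lambda$ simultaneously. If $y=X\beta^*$, then every solution of \eqref{eq:bp} with $\lambda_w=L^{-1/2}\lambda>0$ satisfies
\begin{equation}\label{eq:stable}
\|\hat\beta-\beta^*\|_2\le E_1(\beta^*)/\sqrt k.
\end{equation}
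In particular, every $\beta^*\in\cF_k$ is recovered exactly.
\end{Theorem}

The sample size in Theorem \ref{th:main} is necessary for every design. This is a direct consequence of classical bounds for sparse vectors.

\begin{Theorem}[Sample complexity lower bound for arbitrary designs]\label{th:lower}
Let $X$ be any $n\times p$ matrix.
\begin{enumerate}
\item[(a)] Suppose that, for some $\lambda,\lambda_w\ge0$ not both zero, every $\beta^*\in\cF_k$ solves \eqref{eq:bp} with $y=X\beta^*$. Then $n\ge ckL$.
\item[(b)] Suppose that some map $\Delta$ satisfies $\|\Delta(X\beta)-\beta\|_2\le C_0E_1(\beta)/\sqrt k$ for all $\beta$. Then $n\ge c_0kL$ whenever $k\ge k_0$, where $c_0$ and $k_0$ depend only on $C_0$.
\end{enumerate}
\end{Theorem}

We next turn to the two penalties separately. Choose $\lfloor k/4\rfloor$ tiles, and in each of them one pixel that is not on the border of the tile. Let $\beta^\circ$ be the indicator of the chosen pixels. Then $\beta^\circ\in\cF_k$ and $\TV(\beta^\circ)=4\lfloor k/4\rfloor\ge\sqrt k\|\beta^\circ\|_2$.

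\begin{Theorem}[Sample complexity of each penalty alone]\label{th:single}
~
\begin{enumerate}
\item[(a)] Let $\alpha\in\{3/2,2\}$. Under Assumption \ref{as:design} and $n\ge CkL^\alpha$, the conclusion of Theorem \ref{th:main} holds for the minimization of $\cP_\alpha$, with $E_\alpha$ in place of $E_1$.
\item[(b)] Let $X$ have i.i.d.\ $N(0,1)$ entries and $n\le ckL^{3/2}$. Fix any $\beta^*\ne0$ with $\TV(\beta^*)\ge\sqrt k\|\beta^*\|_2$, for instance $\beta^\circ$. With probability at least $1-2\exp(-ckL^{3/2})$, $\beta^*$ does not minimize $\TV(\beta)$ subject to $X\beta=X\beta^*$.
\item[(c)] Let $X$ have i.i.d.\ $N(0,1)$ entries and $n\le ckL^2$. With probability at least $1-2\exp(-ckL^2)$, $\beta^\circ$ is not the unique minimizer of $\|W\beta\|_1$ subject to $X\beta=X\beta^\circ$. On the same event, this remains true when the Haar levels are given arbitrary non-negative weights.
\end{enumerate}
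\end{Theorem}

\begin{Remark}[Tuning and isotropic total variation]\rm
Multiplying the ratio $\lambda_w/\lambda=L^{-1/2}$ by a constant changes only the constants in the proofs. Thus the ratio $(\log p)^{-1/2}$ serves for all $k\le p^{1-\delta}$, with constants depending on $\delta>0$. The isotropic total variation is a sum over pixels and lies between $\TV/\sqrt2$ and $\TV$. The statements on exact recovery in Theorems \ref{th:main} and \ref{th:single} therefore hold for it with the same proofs.
\end{Remark}

\subsection{Proof Sketches}\label{sec:sketch}

Put two squares of the same level in one group if they have the same ancestor $m$ generations up. For a finitely supported $u:\bbZ^2\to\bbR$, the resulting group seminorms are
\[
G_m(u)=\sum_{j=1}^{j_0}\sum_{P\in\cD_{j+m}}\Big(\sum_{Q\in\cD_j,\,Q\subseteq P}\|\theta_Q(u)\|_2^2\Big)^{1/2},\qquad
A_m(u)=\sum_{j=1}^{j_0}\sum_{P\in\cD_{j+m}}\ \max_{Q\in\cD_j,\,Q\subseteq P}\|\theta_Q(u)\|_\infty.
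\]
The first lemma says that total variation dominates a group Lasso norm whose groups have size of order $L^4$.

\begin{Lemma}[Total variation as a group penalty]\label{lm:group}
For every finitely supported $u$ and every $m\ge0$,
\[
G_m(u)\le C\big(1+j_02^{-m/2}\big)\TV_{\bbZ^2}(u).
\]
\end{Lemma}

So $\cP_1$ controls a sparse group Lasso norm. Using only this fact, one would pay the logarithm of the group size for each of the $s\asymp kL$ coefficients, and lose a factor $\log L$. To remove it we need to control the groups of all smaller sizes. This is done by the second lemma, which uses both penalties at once.

\begin{Lemma}[Interpolation inequality]\label{lm:tree}
For every finitely supported $u$ and every $m\ge0$,
\[
A_m(u)\le C(m+1)\Big(\TV_{\bbZ^2}(u)+2^{-m}\sum_Q\|\theta_Q(u)\|_1\Big),
\]
where the sum runs over all dyadic squares of positive level.
\end{Lemma}

The proof rests on a dichotomy for a level set of a block average of $u$ near a square $Q$ that it cuts. If the level set is monotone in four lattice directions, its boundary continues for a long distance through the interiors of dyadic squares. It then produces about $2^m$ times as much Haar mass nearby. If it is not monotone, some variation cancels when $u$ is averaged further, and these cancellations telescope over the scales. Summing defects of monotonicity over scales is an idea from quantitative differentiation; see \cite{CKN}.

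The two lemmas give the case $\alpha=1$ of the following estimate, on which Theorems \ref{th:main}, \ref{th:single}, \ref{th:noisy} and \ref{th:denoise} are based. Let
\[
K_\alpha=\{h\in\bbR^\Lambda:\ \cP_\alpha(h)\le\sqrt k,\ \|h\|_2\le1\}.
\]

\begin{Lemma}[Gaussian complexity]\label{lm:noise}
For each $\alpha\in\{1,3/2,2\}$ there is a random variable $Z\ge0$ with $\bbE Z^2\le Ck$ such that
\begin{equation}\label{eq:noise}
\ip{g}{h}\le CL^{\alpha/2}\cP_\alpha(h)+Z\|h\|_2\qquad\text{for all }h\in\bbR^\Lambda.
\end{equation}
In particular, $w(K_\alpha)^2\le CkL^\alpha$. Moreover, $w(K_{3/2})^2\ge ckL^{3/2}$.
\end{Lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Penalized Estimation in Noisy Case}\label{sec:noisy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Optimal Rate of Estimation Error}

\begin{Theorem}[Upper bound of estimation error]\label{th:noisy}
In model \eqref{eq:model}, let $X$ satisfy Assumption \ref{as:design}, let $\varepsilon\sim N(0,\sigma^2I_n)$ be independent of $X$, and let $n\ge CkL$. In \eqref{eq:lasso} take
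\[
\lambda=C_1\sigma\sqrt{nL},\qquad\lambda_w=C_1\sigma\sqrt n,
\]
where $C_1$ is a sufficiently large constant. With probability at least $1-C\exp(-ckL)$, for all $\beta^*\in\bbR^\Lambda$,
\[
\|\hat\beta-\beta^*\|_2\le CC_1\sigma\sqrt{\frac{k\log(ep/k)}{n}}+\frac{E_1(\beta^*)}{\sqrt k}.
\]
\end{Theorem}

\begin{Remark}[Minimax optimality]\rm
The class $\cF_k$ contains every image with at most $\lfloor k/4\rfloor$ non-zero pixels. The usual lower bound for sparse regression (for example \cite[Theorem 5]{CZZ}, with groups of size 4 and both sparsity levels equal to $\lfloor k/4\rfloor$) gives
\[
\inf_{\hat\beta}\sup_{\beta^*\in\cF_k}\bbE\|\hat\beta-\beta^*\|_2^2\gtrsim\sigma^2kL/n.
\]
So the rate in Theorem \ref{th:noisy} is the minimax rate on $\cF_k$. Note that $\lambda_w$ has no logarithmic factor, unlike the usual Lasso tuning parameter.
\end{Remark}

\subsection{Exact Rate of Total Variation Denoising}

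Now suppose that $y=\beta^*+\sigma g$, and let
\[
\hat\beta^{(\alpha)}_\lambda=\argmin_\beta\ \tfrac12\|y-\beta\|_2^2+\lambda\cP_\alpha(\beta).
\]
For $\alpha=3/2$ this is the anisotropic Rudin--Osher--Fatemi estimator, which we denote by $\hat\beta^{\TV}_\lambda$.

\begin{Theorem}[Denoising]\label{th:denoise}
~
\begin{enumerate}
\item[(a)] For $\alpha\in\{1,3/2\}$ and $\lambda=C\sigma L^{\alpha/2}$, every $\beta^*$ satisfies
\[
\bbE\|\hat\beta^{(\alpha)}_\lambda-\beta^*\|_2^2\lesssim\sigma^2kL^\alpha+\sigma L^{\alpha/2}E_\alpha(\beta^*).
\]
\item[(b)] If $k\le cp$ and $\beta^*=\sigma L^{3/4}\beta^\circ\in\cF_k$, then with probability at least $1/2$,
\[
\inf_{\lambda\ge0}\|\hat\beta^{\TV}_\lambda-\beta^*\|_2^2\ge c\sigma^2kL^{3/2}.
\]
\item[(c)] If $C\sigma\log^{3/4}p\le V\le c\sigma p$, then
\[
\inf_{\lambda\ge0}\ \sup_{\TV(\beta^*)\le V}\bbE\|\hat\beta^{\TV}_\lambda-\beta^*\|_2^2\asymp\sigma V\log^{3/4}(\sigma p/V).
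\]
The lower bound also holds for data-dependent $\lambda$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Comparison with the minimax risk]\rm
If $\TV(\beta^*)\le V$, the $i$th largest non-constant Haar coefficient of $\beta^*$ has magnitude at most $CV/i$ \cite{CDPX,NW}. Penalized selection of Haar coefficients \cite{BM} then has risk at most $C\min_{1\le r\le p}\{V^2/r+\sigma^2r\log(ep/r)\}$. In the range of part (c) this is of order $\sigma V\log^{1/2}(\sigma p/V)$, which matches the lower bound of \cite{SWT}. Total variation denoising thus misses the minimax rate by a factor of order $\log^{1/4}(\sigma p/V)$.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussions}\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The two penalties are suboptimal for different reasons. Total variation is misled by rough closed curves that adapt to the noise at every scale, and these are expensive in the Haar norm. The Haar norm is misled by scattered large coefficients, and these are expensive in total variation. Lemmas \ref{lm:group} and \ref{lm:tree} show that no perturbation can exploit both weaknesses.

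Our results have several restrictions. They are worst-case orders with unoptimized constants, and particular images may need fewer measurements. They concern sub-Gaussian designs and the Haar basis, so they do not cover the subsampled Fourier designs and smoother wavelets used in magnetic resonance imaging. The proof of Lemma \ref{lm:tree} is specific to the Haar basis.

One question about total variation also remains open. How large must $n$ be for \emph{some} design to satisfy $\|h\|_2\le\TV(h)/\sqrt k$ on its null space? For large $k$, the proofs of Theorems \ref{th:lower} and \ref{th:single} place the answer between $ckL$ and $CkL^{3/2}$. We have not determined it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We will use the coarea formula: for finitely supported $u$,
\begin{equation}\label{eq:coarea}
u=\int_0^\infty\big(1_{\{u>t\}}-1_{\{u<-t\}}\big)dt,\qquad
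\TV_{\bbZ^2}(u)=\int_0^\infty\big(|\partial\{u>t\}|+|\partial\{u<-t\}|\big)dt.
\end{equation}

\subsection{Proof of Lemma \ref{lm:group}}

Since $G_m$ is a seminorm, by \eqref{eq:coarea} it suffices to treat $u=1_A$ with $A$ finite. Regard pixels as unit squares in the plane, and orient each boundary segment of $A$ so that $A$ is on its left. At every vertex, as many segments arrive as leave. The boundary therefore splits into edge-disjoint simple cycles, and $1_A$ is the sum of their winding numbers. Thus $1_A=\sum_i\pm1_{D_i}$, where each $D_i$ is the interior of a simple cycle and $\sum_i|\partial D_i|=|\partial A|$. So we may take $u=1_D$, with $D$ bounded by a single closed curve of length $\rho$.

Let $N_j$ be the number of squares of level $j$ whose interior meets the curve. An arc of length at most $2^j$ meets at most four such interiors, so $N_j\le4\lceil\rho2^{-j}\rceil$. Only these squares can have $\theta_Q(u)\ne0$. By Bessel's inequality and $|D|\le\rho^2$,
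\[
\|\theta_Q(u)\|_2\le\min\{2^j,\ \sqrt3\,2^{-j}\rho^2\}.
\]
The levels with $2^j>\rho$ contribute at most $\sum_{2^j>\rho}4\sqrt3\,2^{-j}\rho^2\le C\rho$ to $G_m(u)$. At a level with $2^j\le\rho$, at most $N_{j+m}$ groups are non-zero. By the Cauchy--Schwarz inequality this level contributes at most
\[
(N_{j+m}N_j4^j)^{1/2}\le C\big((\rho2^{-j-m}+1)\,\rho2^j\big)^{1/2}\le C\rho2^{-m/2}+C(\rho2^j)^{1/2}.
\]
Summing over $j\le j_0$ with $2^j\le\rho$ gives $Cj_02^{-m/2}\rho+C\rho$. \quad$\square$

\subsection{Proof of Lemma \ref{lm:tree}}

The case $m=0$ is immediate. Let $m\ge1$ and $R=2^m$. For $i\ge0$, identify $\cD_i$ with $\bbZ^2$, and let $f_i(x)$ be $2^{-i}$ times the sum of $u$ over the square $x\in\cD_i$. For $e\in\mathcal E=\{(1,0),(0,1),(1,1),(1,-1)\}$, put
\[
\delta_ef(x)=f(x+e)-f(x),\qquad T_i^e=\sum_x|\delta_ef_i(x)|.
\]
Since $f_0=u$, and a diagonal step is a horizontal step followed by a vertical one, $T_0^e\le\TV_{\bbZ^2}(u)$.

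Fix $i$ and call the elements of $\cD_i$ \emph{cells}. A square $P\in\cD_{i+m+1}$ is a $2R\times2R$ array of cells. Let $Q=Q_P$ maximize $\|\theta_Q(u)\|_\infty$ among the squares of level $i+1$ in $P$. It is a $2\times2$ array of cells. Each entry of $\theta_Q(u)$ is half of a sum of the four values of $f_i$ on $Q$, with two plus and two minus signs. Hence
\begin{equation}\label{eq:osc}
\|\theta_Q(u)\|_\infty\le\max_Qf_i-\min_Qf_i.
\end{equation}

\medskip\noindent\textbf{Step 1: a local inequality.}
Choose coordinates so that $Q=\{0,1\}^2$, and let $B=\{-R,\ldots,R+1\}^2$. Let $U_e$ be the set of cells $x$ with $x,x+e\in B$, with the additional restriction $x_2\in\{0,1\}$ if $e=(1,0)$, and $x_1\in\{0,1\}$ if $e=(0,1)$. Define the defect of monotonicity
\[
V_e(P)=\min\Big\{\sum_{x\in U_e}(\delta_ef_i(x))_+,\ \sum_{x\in U_e}(\delta_ef_i(x))_-\Big\},
\]
and choose $s_e\in\{\pm1\}$ so that $V_e(P)=\sum_{U_e}(s_e\delta_ef_i)_-$. Let $\mathcal N(P)$ consist of $P$ and the four squares of the same level that share a side with it. We claim that
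\begin{equation}\label{eq:local}
\max_Qf_i-\min_Qf_i\le\sum_{e\in\mathcal E}V_e(P)+\frac2R\sum_{P'\in\mathcal N(P)}\TV_{P'}(f_i),
\end{equation}
where $\TV_{P'}(f_i)$ is computed on the grid of cells.

For $t\in\bbR$ let $\phi=\phi_t=1_{\{f_i>t\}}$. The left side of \eqref{eq:local} is the Lebesgue measure of the set of $t$ for which $\phi$ is not constant on $Q$. Call $t$ \emph{regular} if $s_e\delta_e\phi\ge0$ on $U_e$ for all $e\in\mathcal E$. The other values of $t$ have measure at most $\sum_eV_e(P)$. Also $\TV_{P'}(f_i)=\int\TV_{P'}(\phi_t)\,dt$. So it suffices to show that
\begin{equation}\label{eq:cut}
\sum_{P'\in\mathcal N(P)}\TV_{P'}(\phi)\ge R-1\ge R/2
\end{equation}
whenever $t$ is regular and $\phi$ is not constant on $Q$.

After rotating about the center of $Q$ by a multiple of a right angle, we may assume that $\phi$ is non-decreasing in $B$ along both $(1,1)$ and $(-1,1)$. It is also monotone along rows $0$ and $1$ of $B$. The square $P$ has $2R$ rows, so it contains rows $0,\ldots,R$ or rows $1-R,\ldots,1$. The reflection $x_2\mapsto1-x_2$ combined with $\phi\mapsto1-\phi$ preserves our assumptions and exchanges these two cases. We may therefore assume the first case.

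We have $\phi(0,0)\le\phi(1,1)$ and $\phi(1,0)\le\phi(0,1)$. As $\phi$ is not constant on $Q$, there are $a,b\in\{0,1\}$ with $\phi(a,1)=1$ and $\phi(b,0)=0$. By monotonicity along row $0$, $\phi$ vanishes in that row of $B$ on one whole side of $(b,0)$. Reflecting horizontally if necessary, suppose it is the right side. Then for $r=1,\ldots,R-1$,
\[
\phi(a+r,0)=0,\qquad\phi(a+r,1+r)\ge\phi(a,1)=1.
\]
So each of these $R-1$ columns contains two vertically adjacent cells, in rows between $0$ and $R$, on which $\phi$ differs. Both cells lie in $P$, or both lie in the same horizontal neighbor of $P$. This proves \eqref{eq:cut}, and hence \eqref{eq:local}.

\medskip\noindent\textbf{Step 2: the last term of \eqref{eq:local}.}
Expand the restriction of $f_i$ to $P'$ in the orthonormal Haar basis of its array of cells. Apart from the constant, the coefficients are exactly the entries of $\theta_{Q'}(u)$ for the squares $Q'\subseteq P'$ of levels $i+1,\ldots,i+m+1$. Every normalized Haar function has total variation at most $8$. Write $b_j=\sum_{Q'\in\cD_j}\|\theta_{Q'}(u)\|_1$. Since each $P'$ belongs to five of the sets $\mathcal N(P)$,
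\begin{equation}\label{eq:inner}
\sum_{P\in\cD_{i+m+1}}\ \sum_{P'\in\mathcal N(P)}\TV_{P'}(f_i)\le40\sum_{j=i+1}^{i+m+1}b_j.
\end{equation}

\medskip\noindent\textbf{Step 3: the defects telescope.}
Let $i'=i+m+5$ and $R'=32R$. Each $z\in\cD_{i'}$ is an $R'\times R'$ array of cells. For $e\in\mathcal E$ and a cell $x$, define
\[
\omega_z(x)=\frac1{R'}\#\{r\in\{0,\ldots,R'-1\}:\ x-re\in z\}.
\]
Then $\sum_z\omega_z(x)=1$. Since $f_{i'}(z)=\frac1{R'}\sum_{x\in z}f_i(x)$,
\[
\delta_ef_{i'}(z)=\frac1{R'}\sum_{x\in z}\big(f_i(x+R'e)-f_i(x)\big)=\sum_x\omega_z(x)\,\delta_ef_i(x).
\]
Consequently $T_i^e-T_{i'}^e=\sum_zd_z$, where
\[
d_z=\sum_x\omega_z|\delta_ef_i|-\Big|\sum_x\omega_z\,\delta_ef_i\Big|
=2\min\Big\{\sum_x\omega_z(\delta_ef_i)_+,\ \sum_x\omega_z(\delta_ef_i)_-\Big\}\ge0.
\]
The same computation with $i'=i+1$ and $R'=2$ shows that $T_i^e$ is non-increasing in $i$.

Fix a cell $x_0\in Q_P$. The cells $x_0-re$, $0\le r<R'$, meet at most three squares of level $i'$. So $\omega_z(x_0)\ge1/3$ for some $z=z(P,e)$. If $e$ is diagonal, $\omega_z$ changes by at most $1/R'$ under a unit step in either coordinate. If $e=(1,0)$, the same holds for horizontal steps, and $\omega_z$ takes equal values on the two rows of $Q_P$, because $Q_P$ lies in a single square of level $i'$. The case $e=(0,1)$ is symmetric. Every $x\in U_e$ has $\|x-x_0\|_1\le2(R+1)\le3R$, so
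\[
\omega_z(x)\ge\tfrac13-\tfrac3{32}\ge\tfrac15\qquad\text{for all }x\in U_e.
\]
It follows that $V_e(P)\le\frac52d_{z(P,e)}$. The support of $\omega_z$ lies in at most four squares of level $i'$, so each $z$ is chosen by at most $4\cdot16^2$ squares $P$. Therefore
\begin{equation}\label{eq:defect}
\sum_{P\in\cD_{i+m+1}}V_e(P)\le C\big(T_i^e-T_{i+m+5}^e\big).
\end{equation}

Finally, combine \eqref{eq:osc}, \eqref{eq:local}, \eqref{eq:inner} and \eqref{eq:defect}, and sum over $i\ge0$. By monotonicity, $\sum_i(T_i^e-T_{i+m+5}^e)\le(m+5)T_0^e$. Each $b_j$ occurs at most $m+1$ times. Hence
\[
A_m(u)\le C(m+5)\TV_{\bbZ^2}(u)+80(m+1)2^{-m}\sum_jb_j.\quad\square
\]

\subsection{Proof of Lemma \ref{lm:noise}}

Let $\tau=\sqrt{2L}$. If a random variable $\xi$ satisfies $\bbP(\xi>t)\le e^{-t^2/2}$ for all $t>0$, then
\begin{equation}\label{eq:excess}
\bbE(\xi-\tau)_+^2\le\int_0^\infty2t\,e^{-(\tau+t)^2/2}dt\le2e^{-L}\le k/p.
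\end{equation}
Let $\Pi$ be the orthogonal projection onto the images that are constant on each tile, so that $\bbE\|\Pi g\|_2^2\le4k$. Given $h$, put $u=h-\Pi h$ and extend $u$ by zero to $\bbZ^2$. Then
\begin{equation}\label{eq:split}
\ip{g}{h}\le\ip{g}{u}+\|\Pi g\|_2\|h\|_2,\qquad\|u\|_2\le\|h\|_2.
\end{equation}

\medskip\noindent\textbf{The case $\alpha=1$.}
We have $\theta_Q(u)=\theta_Q(h)$ for $Q\subseteq\Lambda$ of level at most $j_0$, and $\theta_Q(u)=0$ for all other $Q$. Lemma \ref{lm:center} gives $\TV_{\bbZ^2}(u)\le5\TV(h)$. Take $M=\lceil2\log_2j_0\rceil$, so that $j_02^{-M/2}\le1$ and $(M+1)^2\le C\sqrt L$. Lemmas \ref{lm:group} and \ref{lm:tree} yield
\begin{equation}\label{eq:dominate}
G_M(u)\le C\,\TV(h),\qquad\sum_{m=0}^MA_m(u)\le C\big(\sqrt L\,\TV(h)+\|Wh\|_1\big).
\end{equation}

Consider a square $P\in\cD_{j+M}$ that meets $\Lambda$, where $1\le j\le j_0$. There are at most $p$ such squares in total. The descendants of $P$ down to level $j$ form a quadtree of depth $M$. For a vector $v=(v_Q)$ that assigns $v_Q\in\bbR^3$ to each leaf $Q$, define the hierarchical group norm \cite{ZRY}
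\[
\Omega(v)=\sum_{\text{nodes }P'}\ \max_{\text{leaves }Q\subseteq P'}\|v_Q\|_\infty.
\]
Let $v^P=(\theta_Q(u))_Q$ and $g^P=(\theta_Q(g))_Q$. For leaves outside $\Lambda$, where $v^P$ vanishes, we fill in $g^P$ with independent standard normal variables. Then $g^P$ is standard Gaussian, and
\[
\ip{g}{u}=\sum_P\ip{g^P}{v^P},\qquad\sum_P\Omega(v^P)=\sum_{m=0}^MA_m(u),\qquad\sum_P\|v^P\|_2=G_M(u).
\]

We claim that with probability at least $1/2$,
\begin{equation}\label{eq:treeevent}
\ip{g^P}{v}\le8\,\Omega(v)\qquad\text{for all }v.
\end{equation}
For a subtree $\cT$ containing the root, let $Y(\cT)$ be the sum of $\|g^P_Q\|_1$ over the level-$j$ nodes $Q$ of $\cT$. If $\cT$ has $r$ nodes, then $\bbE e^{Y(\cT)}\le(2\sqrt e)^{3r}$. There are at most $16^r$ such subtrees. So the probability that $Y(\cT)>8|\cT|$ for some $\cT$ is at most
\[
\sum_{r\ge1}\big(16(2\sqrt e)^3e^{-8}\big)^r<\tfrac12.
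\]
Suppose this does not occur. For each $t>0$, the nodes $P'$ with $\max_{Q\subseteq P'}\|v_Q\|_\infty>t$ form a rooted subtree $\cT_t$, possibly empty. Thus $\ip{g^P}{v}\le\int_0^\infty Y(\cT_t)\,dt\le8\int_0^\infty|\cT_t|\,dt=8\,\Omega(v)$, which proves the claim.

The variable $Z_P=\sup_{\|v\|_2\le1}\{\ip{g^P}{v}-8\,\Omega(v)\}\ge0$ is a 1-Lipschitz function of $g^P$. By \eqref{eq:treeevent} it has median zero, so $\bbP(Z_P>t)\le e^{-t^2/2}$. Homogeneity and the Cauchy--Schwarz inequality give
\begin{align*}
\ip{g}{u}&\le\sum_P\big(8\,\Omega(v^P)+Z_P\|v^P\|_2\big)\\
&\le8\sum_{m=0}^MA_m(u)+\tau G_M(u)+\Big(\sum_P(Z_P-\tau)_+^2\Big)^{1/2}\|u\|_2.
\end{align*}
By \eqref{eq:dominate}, the first two terms total at most $C\sqrt L\,\cP_1(h)$. By \eqref{eq:excess}, $\bbE\sum_P(Z_P-\tau)_+^2\le k$. Together with \eqref{eq:split}, this proves \eqref{eq:noise}.

\medskip\noindent\textbf{The case $\alpha=3/2$.}
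For each tile $B$ let $S_B$ be as in Lemma \ref{lm:LS}, so that $\bbE S_B\asymp L^{3/4}$. By \eqref{eq:coarea} and Lemma \ref{lm:center}, $\ip{g}{u1_B}\le5S_B\TV_B(h)$. The isoperimetric inequality $|A|\le|\partial A|^2/16$ shows that $S_B$ is $\frac14$-Lipschitz in $g$. Hence, with $t=\bbE S_B+\sqrt L\le CL^{3/4}$, we have $\bbP(S_B>t)\le e^{-8L}$. On the tiles with $S_B>t$ we use the Cauchy--Schwarz inequality instead, and obtain
\[
\ip{g}{u}\le5t\,\TV(h)+\Big(\sum_B\|g1_B\|_2^2\,1_{\{S_B>t\}}\Big)^{1/2}\|u\|_2.
\]
The sum in parentheses has expectation at most $\sqrt3\,pe^{-4L}\le k$. With \eqref{eq:split}, this proves \eqref{eq:noise}.

For the lower bound on the width, take $k$ tiles. In each of them let $A_B$ attain $S_B$, and let $\eta_B$ be the sign of $\sum_{x\in A_B}g_x$. The image
\[
v=\frac1{\sqrt k}\sum_B\frac{\eta_B1_{A_B}}{|\partial A_B|}
\]
has $\TV(v)\le\sqrt k$ and $\|v\|_2\le1/4$. So $w(K_{3/2})\ge\bbE\ip{g}{v}=\sqrt k\,\bbE S_B\ge c\sqrt kL^{3/4}$.

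\medskip\noindent\textbf{The case $\alpha=2$.}
We have $\ip{g}{h}\le\tau\|Wh\|_1+Z\|h\|_2$ with $Z^2=\sum_i(|(Wg)_i|-\tau)_+^2$, and \eqref{eq:excess} gives $\bbE Z^2\le k$. \quad$\square$

\subsection{Proof of Theorem \ref{th:main} and Theorem \ref{th:single}(a)}

Fix $\alpha\in\{1,3/2,2\}$. For any vectors $a,b$ and index set $T$,
\[
\|a+b\|_1-\|a\|_1\ge\|b\|_1-2\|b_T\|_1-2\|a_{T^c}\|_1.
\]
Apply this with $T$ indexing the $k$ largest entries of $\nabla\beta$, and with $T$ indexing the $\min\{s,p\}$ largest entries of $W\beta$. Since $\|\nabla h\|_2\le\sqrt8\|h\|_2$ and $\sqrt{s/L}\le2\sqrt k$, we get
\begin{equation}\label{eq:decomp}
\cP_\alpha(\beta+h)-\cP_\alpha(\beta)\ge\cP_\alpha(h)-10\sqrt k\|h\|_2-2E_\alpha(\beta)\qquad\text{for all }\beta,h.
\end{equation}

The set $\Sigma^{1/2}K_\alpha$ has radius at most $\sqrt{C_{\max}}$. By the Sudakov--Fernique inequality and Lemma \ref{lm:noise}, its width is at most $C(kL^\alpha)^{1/2}$. Apply Lemma \ref{lm:design}(a) to this set and to $X\Sigma^{-1/2}$, with $t=c\sqrt n$. If $n\ge CkL^\alpha$, then by homogeneity, with probability at least $1-2e^{-cn}$,
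\begin{equation}\label{eq:RE}
\|Xh\|_2\ge\sqrt{c_{\min}n}\Big(\|h\|_2-\frac1{52}\max\big\{\|h\|_2,\ \cP_\alpha(h)/\sqrt k\big\}\Big)\qquad\text{for all }h.
\end{equation}
On this event let $h=\hat\beta-\beta^*$. Since $Xh=0$, \eqref{eq:RE} gives $52\sqrt k\|h\|_2\le\cP_\alpha(h)$. Since $\cP_\alpha(\hat\beta)\le\cP_\alpha(\beta^*)$, \eqref{eq:decomp} gives $\cP_\alpha(h)\le10\sqrt k\|h\|_2+2E_\alpha(\beta^*)$. Hence $\|h\|_2\le E_\alpha(\beta^*)/(21\sqrt k)$. \quad$\square$

\subsection{Proof of Theorem \ref{th:lower}}

In each of the $q=p/64$ squares of level $3$ in $\Lambda$, choose a Haar function of level $1$ whose support does not touch the border of that square. Choose them as translates of one another, and let them be the columns of $\Phi$. Each has at most $12$ non-zero differences, and the gradients of different columns have disjoint supports. Thus $\|\Phi z\|_2=\|z\|_2$, $\|W\Phi z\|_1=\|z\|_1$, and $\TV(\Phi z)=\gamma\|z\|_1$ for a constant $\gamma\in(0,8]$.

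(a) Let $r=\lfloor k/24\rfloor$. If $z$ is $2r$-sparse, then $\Phi z\in\cF_k$. So $z$ minimizes the $\ell_1$ norm among the vectors $z'$ with $X\Phi z'=X\Phi z$. By \cite[Theorem 10.11]{FR}, an $n\times q$ matrix with this property has $n\ge r\log(q/(4r))/\log9$. Here $q/(4r)\ge3p/(32k)\ge3/2$, so $n\ge ckL$.

(b) Taking $\beta=0$ shows that $\Delta(0)=0$. As $E_1\le\cP_1$, every $z$ in the null space of $X\Phi$ satisfies $\|z\|_2\le9C_0\|z\|_1/\sqrt k$. We may assume $n<\min\{q,kL\}$, because $q\ge kL/64$. By the Garnaev--Gluskin theorem \cite[Chapter 10]{FR}, the null space contains $z\ne0$ with
\[
\|z\|_2^2\ge c\min\{1,\ \log(eq/n)/n\}\,\|z\|_1^2.
\]
For $k\ge k_0$ this forces $n\ge cC_0^{-2}k\log(eq/n)$. Finally, $\log(eq/n)\ge\max\{1,L-\log(64L)\}\ge cL$. \quad$\square$

\subsection{Proof of Theorem \ref{th:single}(b) and (c)}

(b) Apply Lemma \ref{lm:fail} with $v=\beta^*/\|\beta^*\|_2$ and $K=\frac12K_{3/2}$. By Lemma \ref{lm:noise}, $w(K)^2\ge ckL^{3/2}$. So with the stated probability there is $u$ with $Xu=Xv$ and $\TV(u)\le\sqrt k/2<\TV(v)$. The image $\|\beta^*\|_2u$ is feasible and has smaller total variation than $\beta^*$.

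(c) Let $r=3\lfloor k/4\rfloor$ and $a=(rj_0)^{-1/2}$. At each level $j\le j_0$, exactly $r$ Haar coefficients of $\beta^\circ$ are non-zero, out of $3p/4^j\ge r4^{j_0-j}$. Let $v$ be the image whose coefficients at these levels are $a$ times the signs of those of $\beta^\circ$, and whose other coefficients vanish. Then $\|v\|_2=1$.

Let $K$ consist of the images whose coefficients are supported on levels $1,\ldots,j_0$ and have, at each of these levels, $\ell_\infty$ norm at most $a/2$ and $\ell_1$ norm at most $ra/2$. Every $u\in K$ has $\|u\|_2\le1/2$. At level $j$, form $r$ disjoint sets of $4^{j_0-j}$ coefficients, and select from each set the coefficient of $g$ of largest magnitude. This gives
\[
w(K)\ge c\,ar\sum_{j=1}^{j_0}\sqrt{j_0-j+1}\ge c\sqrt r\,j_0\ge c\sqrt k\,L.
\]
By Lemma \ref{lm:fail}, with the stated probability some $u\in K$ has $Xu=Xv$. Then $\beta'=\beta^\circ+\eta(u-v)$ is feasible and differs from $\beta^\circ$ for every $\eta>0$. For small $\eta$, subtracting $\eta v$ lowers the $\ell_1$ norm at each level $j\le j_0$ by $\eta ra$, and adding $\eta u$ raises it by at most $\eta ra/2$. The other coefficients do not change. So $\beta'$ is at least as good as $\beta^\circ$ for all level weights. \quad$\square$

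\subsection{Proof of Theorem \ref{th:noisy}}

The penalty in \eqref{eq:lasso} equals $\lambda\cP_1$. Conditionally on $\varepsilon$, the vector $\Sigma^{-1/2}X^\top\varepsilon/\|\varepsilon\|_2$ satisfies the hypothesis of Lemma \ref{lm:design}(b). Apply that lemma to $\Sigma^{1/2}K_1$ with $t=\sqrt{kL}$. Also $\|\varepsilon\|_2\le2\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. So with probability at least $1-C\exp(-ckL)$, both \eqref{eq:RE} and $\sup_{h\in K_1}\ip{\varepsilon}{Xh}\le C\sigma\sqrt{nkL}$ hold. For large $C_1$, the latter implies
\[
2\ip{\varepsilon}{Xh}\le\frac\lambda2\big(\sqrt k\|h\|_2+\cP_1(h)\big)\qquad\text{for all }h.
\]
Let $h=\hat\beta-\beta^*$. Comparing the objective at $\hat\beta$ and $\beta^*$, and using \eqref{eq:decomp},
\[
\|Xh\|_2^2+\frac\lambda2\cP_1(h)\le11\lambda\sqrt k\|h\|_2+2\lambda E_1(\beta^*).
\]
If $\sqrt k\|h\|_2\le E_1(\beta^*)$, we are done. Otherwise the right side is at most $13\lambda\sqrt k\|h\|_2$. Then $\cP_1(h)\le26\sqrt k\|h\|_2$, and \eqref{eq:RE} gives $\|Xh\|_2^2\ge c_{\min}n\|h\|_2^2/4$. Therefore $\|h\|_2\le52\lambda\sqrt k/(c_{\min}n)$, as claimed. \quad$\square$

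\subsection{Proof of Theorem \ref{th:denoise}}

(a) Let $h=\hat\beta^{(\alpha)}_\lambda-\beta^*$, and take the constant in $\lambda$ to be the one in \eqref{eq:noise}. Comparing objective values, and using \eqref{eq:noise} and \eqref{eq:decomp},
\[
\tfrac12\|h\|_2^2\le\sigma\ip{g}{h}-\lambda\big(\cP_\alpha(\beta^*+h)-\cP_\alpha(\beta^*)\big)\le(\sigma Z+10\lambda\sqrt k)\|h\|_2+2\lambda E_\alpha(\beta^*).
\]
Thus $\|h\|_2^2\le C(\sigma^2Z^2+\lambda^2k+\lambda E_\alpha(\beta^*))$. Now take expectations.

(b) Let $I$ be the support of $\beta^\circ$, so that $k/8\le|I|\le k/4$. Put $a=\sigma L^{3/4}$ and $w=w(K_{3/2})$. By Lemma \ref{lm:noise}, $w\ge c\sqrt kL^{3/4}\ge8\sqrt k$ once $p/k$ is large enough. By Gaussian concentration and Markov's inequality, with probability at least $1/2$ there is $u\in K_{3/2}$ with $\ip{g}{u}\ge w/2$, and also $\sum_{x\in I}g_x^2\le k$. We work on this event.

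Suppose that for some $\lambda\ge0$ the error $h=\hat\beta^{\TV}_\lambda-\beta^*$ satisfies
\begin{equation}\label{eq:small}
\|h\|_2\le\min\{\sigma w/8,\ a\sqrt{|I|}/2\}.
\end{equation}
The optimality condition is $\sigma g-h=\lambda z$, where $z$ is a subgradient of $\TV$ at $\hat\beta^{\TV}_\lambda$. Since $\ip{z}{u}\le\TV(u)\le\sqrt k$,
\[
\lambda\sqrt k\ge\sigma\ip{g}{u}-\ip{h}{u}\ge3\sigma w/8.
\]
If the estimate at $x\in I$ does not strictly exceed its value at some neighbor $x'$, then $h_x^2+h_{x'}^2\ge a^2/2$. These pairs lie in different tiles for different $x$. By \eqref{eq:small}, at least $|I|/2\ge k/16$ pixels of $I$ are therefore strict local maxima of the estimate. At each of them $z_x=4$, so $h_x=\sigma g_x-4\lambda$. Consequently
\[
\|h\|_2\ge4\lambda\sqrt{k/16}-\sigma\sqrt k\ge3\sigma w/8-\sigma w/8=\sigma w/4,
\]
which contradicts \eqref{eq:small}. So \eqref{eq:small} fails for every $\lambda$. Its right side is at least $c\sigma\sqrt kL^{3/4}$, which proves (b).

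(c) The function $k\mapsto k\log^{3/4}(ep/k)$ increases on $[1,p]$ and at most doubles from one integer to the next. Choose the largest integer $k\le p$ with $\sigma kL^{3/4}\le V$. The conditions on $V$ ensure that $24\le k\le cp$, that $V\le2\sigma kL^{3/4}$, and that $L\asymp\log(\sigma p/V)$. The upper bound follows from (a), since $E_{3/2}\le\TV$. The image in (b) has total variation at most $V$, which gives the lower bound. \quad$\square$

\appendix

\section{Technical Lemmas}\label{sec:tech}

\begin{Lemma}[Centering on a square]\label{lm:center}
Let $B\subseteq\Lambda$ be a square and let $\bar h$ be the mean of $h$ on $B$. Then $\TV_{\bbZ^2}((h-\bar h)1_B)\le5\TV_B(h)$.
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{lm:center}.}
It suffices to bound the sum of $|h-\bar h|$ along each of the four sides of $B$ by $\TV_B(h)$. Let $B$ have side length $b$, and consider its left side. The first pixel of a row differs from the mean of that row by at most the variation along the row. The mean of a row differs from $\bar h$ by at most $1/b$ times the total vertical variation in $B$. Summing over the $b$ rows gives the bound. \quad$\square$

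\medskip
The next two lemmas are quoted.

\begin{Lemma}[Leighton--Shor bound, Gaussian form]\label{lm:LS}
For a square $B\subset\bbZ^2$ of side length $b\ge2$, let
\[
S_B=\max_{\emptyset\ne A\subseteq B}\frac{|\sum_{x\in A}g_x|}{|\partial A|}.
\]
Then $c(\log b)^{3/4}\le\bbE S_B\le C(\log b)^{3/4}$.
\end{Lemma}

For connected sets $A$, the lower bound is \cite[Theorem 1.6]{DW} and the upper bound is \cite[Proposition 2.2 and equation (11)]{DW}. Disconnected sets do not increase the maximum, because both the sum and the boundary size are additive over components. For bounded $b$, a single pixel gives the lower bound.

\begin{Lemma}[Sub-Gaussian deviation bounds]\label{lm:design}
Let $T=-T\subset\bbR^p$ lie in the Euclidean ball of radius $\rho$, and let $t\ge0$. Each of the following holds with probability at least $1-2e^{-t^2}$, where $C$ depends only on $\kappa$.
\begin{enumerate}
\item[(a)] If $A\in\bbR^{n\times p}$ satisfies Assumption \ref{as:design} with $\Sigma=I$, then $\sup_{x\in T}\big|\|Ax\|_2-\sqrt n\|x\|_2\big|\le C(w(T)+t\rho)$.
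\item[(b)] If $\bbE\exp\ip{\xi}{a}\le\exp(\kappa^2\|a\|_2^2/2)$ for all $a$, then $\sup_{x\in T}\ip{\xi}{x}\le C(w(T)+t\rho)$.
\end{enumerate}
\end{Lemma}

Part (a) is the matrix deviation inequality of \cite{LMPV}, and part (b) is Talagrand's comparison inequality; see \cite[Sections 8.6 and 9.1]{Ver}. The last lemma is a standard consequence of Gordon's comparison theorem.

\begin{Lemma}[Wide sets reproduce a given measurement]\label{lm:fail}
Let $K$ be a non-empty compact convex subset of the Euclidean unit ball, and let $\|v\|_2=1$. Suppose $X\in\bbR^{n\times p}$ has i.i.d.\ $N(0,1)$ entries and $n\le w(K)^2/16$. Then with probability at least $1-2\exp(-w(K)^2/64)$, some $u\in K$ satisfies $Xu=Xv$.
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{lm:fail}.}
If there is no such $u$, strict separation of $0$ from $X(K-v)$ gives
\[
F:=\min_{\|a\|_2=1}\ \max_{z\in K-v}\ip{a}{Xz}<0.
\]
Let $g\in\bbR^p$ and $g'\in\bbR^n$ be independent standard Gaussian vectors. The Gaussian min-max theorem \cite{Gordon,TOH} states that
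\[
\bbP(F<0)\le2\,\bbP\Big(\min_{\|a\|_2=1}\ \max_{z\in K-v}\big\{\ip{g}{z}+\|z\|_2\ip{g'}{a}\big\}\le0\Big).
\]
The min-max on the right is at least $\max_{z\in K-v}\ip{g}{z}-2\|g'\|_2$. This function of $(g,g')$ is $\sqrt8$-Lipschitz, and its mean is at least $w(K)-2\sqrt n\ge w(K)/2$. Gaussian concentration completes the proof. \quad$\square$

\end{document}
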